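# The non-drifting part of a data stream: sharp dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream drifts if its observations depend on time. To explain or remove drift, one would like to split each observation into a drifting and a non-drifting part. We ask how much variance must be given up if the non-drifting part is computed from the observation alone and is exactly independent of time. We answer this for every data distribution of finite variance. For drift among $r+1$ concepts, the worst-case loss equals the largest variance of a 1-Lipschitz map into $\mathbb R^r$, up to a factor $O(\log(r+1))$, and this factor cannot be improved. The loss is also at most $4r$ times the Poincaré constant. For well-concentrated data, any such drift can therefore be removed at the price of $O(r)$ coordinates, whatever the dimension. In continuous time, we determine the worst-case trade-off between loss, residual drift and the length of the drift. For Gaussian latent data, we give a polynomial-time reduction of drift removal to the prediction of time from data.

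## 1 INTRODUCTION

Models trained on a data stream age, because the distribution of the data changes. The usual remedy is to detect the change and retrain (Gama et al., 2014). Hinder, Artelt and Hammer (2019) identified drift with statistical dependence between the data $X$ and the time $T$, and derived a second approach from this. Their Drifting Feature Decomposition Analysis (DriFDA) explains $X$ by two independent sources. One source, $S_D$, determines $T$. The other, $S_I$, yields the non-drifting part $X_I=\mathbb E[X\mid S_I]$, which should retain as much of the data as possible. They implement this for linear models and for mixtures of moving Gaussians. It remained open whether a large non-drifting part exists outside such models.

If the timestamp may be used, one can transport the distribution at each time to a Wasserstein barycenter (Tabak and Trigila, 2018). A deployed model, however, does not know which distribution is currently active, so it needs a feature of $X$ alone. Linear features are treated by stationary subspace analysis (von Bünau et al., 2009) and linear concept erasure (Belrose et al., 2023). But a slight change of scale already makes every non-constant linear feature drift.

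Nonlinear features that are independent of a given variable are studied under several names. For finite alphabets, the optimal one solves a linear program (Rassouli and Gündüz, 2021). Basu Roy Chowdhury et al. (2025) study the retained mutual information when the concepts have finite, disjoint supports. Divol and Gaucher (2024) characterize the optimal scalar regression function for two groups and leave more groups open. Recent nonlinear erasure methods include those of Akbari et al. (2026), Saillenfest (2026) and Simai et al. (2026). We know of no earlier result that determines the size of the unavoidable loss for general high-dimensional data.

Geometrically, the task is to cut a measure into small pieces while keeping $r$ integrals balanced on each piece. For strongly log-concave measures, convex localization does this (Lovász and Simonovits, 1993; Gromov, 2003). Without convexity, optimal transport handles one integral (Klartag, 2017). Its proposed extension to several integrals fails, because the pieces need not be balanced (Ciosmak, 2021).

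The aim of this paper is to determine the loss for any number of concepts, without assuming convexity, smoothness or a generative model. We first define the loss and bound it independently of the dimension. We then characterize it by a nonlinear form of principal component analysis, and treat drift through a continuum of concepts. Finally, we derive an algorithm.

## 2 A THEORY OF DRIFT DECOMPOSITION

All proofs are given in the supplemental material, where auxiliary statements are numbered with an "A". The letters $c,C$ denote positive absolute constants. For a random vector $Y$ we write $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$, and $W_2$ is the quadratic Wasserstein distance.

### 2.1 Definition of a non-drifting feature

Following Hinder et al. (2019), a *drift process* $(p_t,P_T)$ consists of a distribution $P_T$ on a time domain $\mathfrak T$ and a Markov kernel $p_t$ from $\mathfrak T$ to $\mathbb R^d$. Let $(X,T)\sim p_t\otimes P_T$. We assume throughout that the law $P_X$ of $X$ has finite variance. For a non-null window $A\subset\mathfrak T$, let $p_A$ be the law of $X$ given $T\in A$.

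**Definition 1.** A *feature* is a random variable $Z$, with values in a standard Borel space, that is generated from $X$ by a Markov kernel not depending on $T$. It is *non-drifting* if it is independent of $T$. Its *loss* is
$$\ell(Z)=\mathbb E\,|X-\mathbb E[X\mid Z]|^2 .$$
We write $\Delta(p_t)$ for the infimum of the loss over all non-drifting features.

*Remark 1.* Every non-drifting feature gives a DriFDA model. Write $X=g(T,U,Z)$ with $U$ uniform and independent of $(T,Z)$, and put $S_I=Z$ and $S_D=(T,U)$. Then $\operatorname{Var}X_I=\operatorname{Var}X-\ell(Z)$.

**Definition 2.** The *rank* of a drift process is the dimension of the span of the signed measures $p_A-P_X$. For a distribution $\mu$ on $\mathbb R^d$, put
$$D_r(\mu)=\sup\{\Delta(p_t): P_X=\mu,\ p_t\text{ has rank at most }r\}.$$

Rank zero means no drift. A process that moves among $r+1$ concepts and their mixtures has rank at most $r$, whether the drift is abrupt, gradual or reoccurring. A non-drifting feature has the same law under every $p_A$. It therefore stays non-drifting if these distributions later return in another order or in other mixtures.

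We compare $D_r$ with a quantity that does not involve time.

**Definition 3.** The *$r$-dimensional spread* of $\mu$ is
$$\sigma_r^2(\mu)=\sup\{\operatorname{Var}_\mu u:\ u:\mathbb R^d\to\mathbb R^r\text{ is 1-Lipschitz}\}.$$

For $r=1$ this is the spread constant of Alon, Boppana and Spencer (1998). Clearly $\sigma_1^2\le\sigma_r^2\le r\sigma_1^2$. Restricting the supremum to linear maps gives the sum of the $r$ largest covariance eigenvalues. For Gaussian $\mu$ this restriction changes nothing, by the Gaussian Poincaré inequality. In general, $\sigma_r^2$ is the variance of $r$ nonlinear principal components.

### 2.2 Road map

Table 1 collects the results.

| Setting | Loss | Statement |
|---|---|---|
| rank one | $D_1=\sigma_1^2$ | Theorem 1 |
| rank $r$ | $D_r\le4r\sigma_1^2$ | Theorem 1 |
| rank $r$ | $\sigma_r^2\le D_r\le C\log(r+1)\,\sigma_r^2$, both sides sharp | Theorems 2, 3 |
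| length $V$, residual drift $\varepsilon$ | at most $4\sigma_1^2V/\varepsilon$, sharp in order | Theorem 4 |
| standard Gaussian $P_X$, approximate removal | at most $r+\varepsilon$, in polynomial time | Theorem 5 |

*Table 1: Variance lost by the non-drifting part.*

### 2.3 Loss and concentration of measure

**Theorem 1.** *For every distribution $\mu$ of finite variance and every $r\ge1$,*
$$D_1(\mu)=\sigma_1^2(\mu)\qquad\text{and}\qquad D_r(\mu)\le4r\,\sigma_1^2(\mu).$$

Suppose that $\mu$ satisfies the Poincaré inequality $\operatorname{Var}_\mu u\le C_P\,\mathbb E_\mu|\nabla u|^2$. Then $\sigma_1^2\le C_P$. If $\mu$ is isotropic, the loss is thus at most $4rC_P$ out of a total variance of $d$, however irregular the individual concepts are. The constant $C_P$ does not grow under products. It is at most $C\log(d+1)$ for every isotropic log-concave distribution (Klartag, 2023).

Nonlinearity is essential here. Let the stream spend equal time in $\mathcal N(0,I)$ and $\mathcal N(0,(1+d^{-1/2})^2I)$. Every non-drifting linear feature is constant and loses at least $d$. Theorem 1 and Lemma A.1 give $\Delta(p_t)\le(1+2^{-1/2})^2<3$.

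Randomization, on the other hand, is not needed for continuous data.

**Corollary 1.** *If $p_t$ has finite rank and $P_X$ has no atoms, then $\Delta(p_t)$ is unchanged when only deterministic, finitely valued features $Z=h(X)$ are allowed.*

### 2.4 Loss as nonlinear principal variance

Theorem 1 charges the largest spread $r$ times, which is wasteful if only a few directions have large variance. Our main result applies to such distributions as well.

**Theorem 2.** *For every $d$, every distribution $\mu$ on $\mathbb R^d$ of finite variance and every $r\ge1$,*
$$\sigma_r^2(\mu)\ \le\ D_r(\mu)\ \le\ C\log(r+1)\,\sigma_r^2(\mu).$$

The lower bound comes from a process that drifts along the nonlinear principal components. The upper bound says that no drift of the same rank is much more expensive to remove. It does not depend on the strength of the drift or on the durations of the concepts.

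The lower bound is an equality for $r=1$ and for $r\ge d$. One might expect the logarithm in the upper bound to be an artifact of the proof, but it is necessary.

**Theorem 3.** *For every $r\ge1$ there are a dimension $d$ and a distribution $\mu$ on $\mathbb R^d$ with*
$$D_r(\mu)\ge c\log(r+1)\,\sigma_r^2(\mu)>0 .$$

### 2.5 Loss as the price of a missing timestamp

The pooled distribution $P_X$ need not be concentrated even if each concept is. To separate the two effects, put
$$\mathcal W=\inf_\nu\int W_2^2(p_t,\nu)\,dP_T(t).$$
Every decomposition loses at least $\mathcal W$, including those that use $T$, because $X_I$ has the same law at all times.

**Corollary 2.** *If $p_t$ has rank at most $r$, then*
$$\mathcal W\le\Delta(p_t)\le8\,\mathcal W+8r\int\sigma_1^2(p_t)\,dP_T(t).$$

For example, for abrupt drift among $r+1$ Gaussians with covariances at most $I$, we get $\Delta(p_t)\le8\mathcal W+8r$.

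### 2.6 Loss in continuous time

Let $\mathfrak T\subset\mathbb R$ be an interval. The rank may now be infinite. We replace it by the *length*
$$V=\sup_{t_0<\dots<t_n}\sum_{i=1}^n\|p_{t_i}-p_{t_{i-1}}\|_{\rm TV},\qquad \|p-q\|_{\rm TV}=\sup_B|p(B)-q(B)|.$$

**Definition 4.** A feature is *$\varepsilon$-non-drifting* if, for $P_T$-almost every $t$, its law under $p_t$ is within total variation distance $\varepsilon$ of its overall law. The infimum of the loss over these features is $\Delta_\varepsilon(p_t)$.

**Theorem 4.**

1. *Every drift process of length $V<\infty$ satisfies, for all $\varepsilon>0$,*
$$\Delta_\varepsilon(p_t)\le D_{\lfloor V/\varepsilon\rfloor}(P_X)\le4\sigma_1^2(P_X)\,V/\varepsilon .$$
2. *For all $d$, $0<\varepsilon\le1/4$ and $V\ge8\varepsilon$, there is a process of length at most $V$ with $P_X=\mathcal N(0,I_d)$ and $\Delta_\varepsilon(p_t)\ge c\min\{d,V/\varepsilon\}$.*
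3. *For every $\mu$ there is a process of finite length with $P_X=\mu$ all of whose non-drifting features are independent of $X$.*

In continuous time, an exact decomposition can thus be forced to discard everything. With a tolerance $\varepsilon$, the worst-case loss for standard Gaussian data has order $\min\{d,V/\varepsilon\}$.

## 3 APPLICATION

### 3.1 Gaussian-DriFDA

We now construct a feature efficiently when $P_X=\mathcal N(0,I_d)$. This is the situation in the latent space of an invertible generative model that fits the pooled stream exactly. The individual concepts remain arbitrary.

Let $T$ take $m=r+1$ values. In continuous time, these can be the windows from the proof of Theorem 4. Put $\eta(x)=(\mathbb P[T=j\mid X=x])_{j\le m}$. Suppose that a classifier $\hat\eta$, with values in the probability simplex, predicts time from data with error
$$\gamma=\tfrac12\,\mathbb E\,|\hat\eta(X)-\eta(X)|_1 .$$

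Algorithm 1 takes many weak measurements of its input. Each measurement avoids the at most $r$ directions that are currently estimated to correlate with time. This is a discrete form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Steering localization so as to preserve constraints is an idea of Klartag (2018).

**Algorithm 1** (Gaussian-DriFDA). *Input:* an observation $x$, the classifier $\hat\eta$, and $\varepsilon\in(0,1]$.

1. Put $h=\varepsilon^3/(md)$, $n=\lceil d/h\rceil$ and $N=\lceil d/(\varepsilon h)\rceil$. Initialize $\Lambda=I$ and $\theta=0$.
2. Repeat $N$ times:
   - Put $\bar x=\Lambda^{-1}\theta$ and draw $x_1,\dots,x_n$ independently from $\mathcal N(\bar x,\Lambda^{-1})$.
   - Compute $\hat\Gamma=\frac1n\sum_i(x_i-\bar x)\big(\hat\eta(x_i)-\frac1m\mathbf 1\big)^\top$.
   - Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns of $\hat\Gamma$.
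   - Draw $y\sim\mathcal N(\sqrt h\,\Pi x,I)$. Update $\Lambda\leftarrow\Lambda+h\Pi$ and $\theta\leftarrow\theta+\sqrt h\,\Pi y$.
3. Return $Z=\Lambda^{-1}\theta$.

**Theorem 5.** *Algorithm 1 uses $\operatorname{poly}(d,m,1/\varepsilon)$ arithmetic operations, Gaussian draws and evaluations of $\hat\eta$. Its output satisfies*
$$\ell(Z)\le r+\varepsilon,\qquad\|P_{Z,T}-P_Z\times P_T\|_{\rm TV}\le2\gamma+\varepsilon .$$

The second bound is in total variation, so it also holds for every model built on $Z$.

## 4 DISCUSSION

We have shown that a large non-drifting part does not require a special generative model. In the worst case over drift of a given rank, its size is determined by the geometry of the pooled distribution, up to a logarithmic factor that is itself sharp. Theorems 1–3 do not use the order of time. They apply equally to concept erasure, perfect privacy and attribute-blind fair representations.

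Theorems 1–4 concern distributions rather than finite samples, and our efficient construction needs a Gaussian $P_X$ and a good classifier. We do not know whether a Poincaré inequality alone allows an efficient construction. We also make no claim that the decomposition is unique.

## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

#### A.1.1 Definition of a non-drifting feature

**Lemma A.1.**

1. *Let $\mu=P_X$, and let $F$ be the span of the functions $dp_A/d\mu-1$. These functions are bounded and have mean zero, and $\dim F$ is the rank. A feature $Z$ is non-drifting if and only if $\mathbb E[f(X)\mid Z]=0$ for all $f\in F$.*
2. *Both $\sigma_r$ and $\sqrt{D_r}$ are 1-Lipschitz with respect to $W_2$.*

*Proof.* Part 1 follows from the identities
$$\mathbb P[T\in A\mid X]=P_T(A)\frac{dp_A}{d\mu}(X),\qquad \mathbb P[T\in A\mid Z]=\mathbb E\big[\mathbb P[T\in A\mid X]\,\big|\,Z\big].$$

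For part 2, generate $Y\sim\nu$ from $X\sim\mu$ by an optimal coupling. If $u$ is 1-Lipschitz, the standard deviations of $u(X)$ and $u(Y)$ differ by at most $W_2(\mu,\nu)$. This gives the claim for $\sigma_r$.

If $(X,T)$ has rank at most $r$, so has $(Y,T)$. Every feature $Z$ of $Y$ is a feature of $X$, and
$$\|X-\mathbb E[X\mid Z]\|_2\le\|X-\mathbb E[Y\mid Z]\|_2\le W_2(\mu,\nu)+\|Y-\mathbb E[Y\mid Z]\|_2 .$$
Hence $\sqrt{D_r(\mu)}\le W_2(\mu,\nu)+\sqrt{D_r(\nu)}$. ∎

**Lemma A.2.** $D_r(\mu)\ge\sigma_r^2(\mu)$.

*Proof.* By projecting onto large balls and centering, it suffices to consider bounded 1-Lipschitz maps $u:\mathbb R^d\to\mathbb R^r$ of mean zero. Let $T$ be uniform on $[0,1]$. For small $\kappa>0$ put
$$p_t=\Big(1+\kappa\sum_{j=1}^r\cos(2\pi jt)\,u_j\Big)\mu .$$
Then $P_X=\mu$, and $F$ is spanned by the $u_j$. So every non-drifting $Z$ satisfies $\mathbb E[u(X)\mid Z]=0$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then
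$$\operatorname{Var}u(X)=\tfrac12\mathbb E|u(X)-u(X')|^2\le\tfrac12\mathbb E|X-X'|^2=\ell(Z).\qquad∎$$

Finitely supported measures are dense with respect to $W_2$. By Lemma A.1, it suffices to prove the upper bounds of Theorems 1 and 2 when **$\mu$ has finite support $\Omega$**. We assume this in Lemmas A.3–A.8. By Kirszbraun's extension theorem, $\sigma_r$ may then be computed using maps defined only on $\Omega$.

Norms and inner products of functions refer to $L^2(\mu)$. A Markov kernel $K$ on $\Omega$ acts by $Kg(x)=\sum_yK(x,y)g(y)$, coordinatewise if $g$ is vector valued. Put $\iota(x)=x$ and
$$\operatorname{cost}(K)=\sum_{x,y}\mu(x)K(x,y)|x-y|^2 .$$
If $K$ preserves $\mu$, then $\operatorname{cost}(K)=2\langle\iota,\iota-K\iota\rangle$. We call $K$ *positive* if it is self-adjoint and positive semidefinite. Such a kernel preserves $\mu$ and satisfies $K^2\preceq K\preceq I$.

#### A.1.2 Loss and concentration of measure

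The first lemma is a finite version of the transport decomposition in Klartag (2017). Transport between positive and negative parts also underlies the work of Divol and Gaucher (2024).

**Lemma A.3.** *Let $f:\Omega\to\mathbb R$ have mean zero. There is a feature $Z$ with $\mathbb E[f(X)\mid Z]=0$ and $\ell(Z)\le\sigma_1^2$. There is also a positive kernel $K$ with $Kf=0$ and $\operatorname{cost}(K)\le2\sigma_1^2$.*

*Proof.* The measures $f^+\mu$ and $f^-\mu$ have equal mass. Kantorovich–Rubinstein duality gives a transport plan $\pi$ between them and a 1-Lipschitz function $u$ such that $u(x)-u(y)=|x-y|$ whenever $\pi(x,y)>0$. Then
$$\mu=\sum_{\pi(x,y)>0}\pi(x,y)\Big(\frac{\delta_x}{f(x)}+\frac{\delta_y}{|f(y)|}\Big)+\sum_{f(x)=0}\mu(x)\delta_x .$$
Let $Z$ be the index of the summand from which $X$ is drawn. Each summand integrates $f$ to zero, and $u$ is an isometry on its support. Thus $\mathbb E[f(X)\mid Z]=0$ and
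$$\ell(Z)=\mathbb E\operatorname{Var}(u(X)\mid Z)\le\sigma_1^2 .$$
The kernel $Kg=\mathbb E[\mathbb E[g(X)\mid Z]\mid X]$ is positive, annihilates $f$, and has cost $2\ell(Z)$. ∎

When $n$ kernels are composed, the triangle inequality loses a factor $n$ against the sum of their costs. Positivity avoids this loss. The argument is that of the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2022).

**Lemma A.4.** *If $K_1,\dots,K_n$ are positive, then $\operatorname{cost}(K_n\cdots K_1)\le2\sum_j\operatorname{cost}(K_j)$.*

*Proof.* Put $L_j=I-K_j$, $y_0=\iota$ and $y_j=K_jy_{j-1}$. Let $s=2\langle\iota,\iota-y_n\rangle$ be the cost of the product. Since $K_j^2\preceq K_j$,
$$\sum_j\langle y_{j-1},L_jy_{j-1}\rangle\le\|\iota\|^2-\|y_n\|^2=s-\|\iota-y_n\|^2\le s .$$
The Cauchy–Schwarz inequality for the forms $L_j\succeq0$ now gives
$$\frac s2=\sum_j\langle\iota,L_jy_{j-1}\rangle\le\Big(\frac12\sum_j\operatorname{cost}(K_j)\Big)^{1/2}s^{1/2}.\qquad∎$$

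**Lemma A.5.** *For every $\lambda:\Omega\to\mathbb R^r$ there is a $\mu$-preserving kernel $K$ with $K\lambda\equiv\mathbb E_\mu\lambda$ and $\operatorname{cost}(K)\le4r\sigma_1^2$.*

*Proof.* For $j=1,\dots,r$, choose $K_j$ by Lemma A.3 to annihilate the mean-zero function $K_{j-1}\cdots K_1(\lambda_j-\mathbb E_\mu\lambda_j)$. Take $K=K_r\cdots K_1$ and apply Lemma A.4. ∎

**Proof of Theorem 1.** Lemmas A.1–A.3 give $D_1=\sigma_1^2$. For general $r$, apply Lemma A.5 to a vector $f=(f_1,\dots,f_r)$ spanning $F$. Give $(Z,X)$ the joint law $\mu(z)K(z,x)$. Then $X\sim\mu$, and the conditional law of $Z$ given $X$ defines a feature. It satisfies $\mathbb E[f(X)\mid Z]=Kf(Z)=0$ and $\ell(Z)\le\mathbb E|X-Z|^2\le4r\sigma_1^2$. ∎

**Proof of Corollary 1.** Let $Z$ be non-drifting. Replace it by a fine finite quantization of $\mathbb E[X\mid Z]$. This feature is still non-drifting, and its loss is arbitrarily close to $\ell(Z)$. Let $\kappa_z(x)$ be the probability of the value $z$ given $X=x$.

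For finitely many atomless finite signed measures $\nu_i$, there is a measurable partition $(B_z)$ with $\nu_i(B_z)=\int\kappa_z\,d\nu_i$ for all $i,z$ (Dvoretzky, Wald and Wolfowitz, 1951). Apply this to $\mu$, the measures $x_i\mu$, and the measures $f_j\mu$ for a basis $(f_j)$ of $F$. The partition reproduces the probabilities of all values and the conditional means of $X$ and the $f_j$. It therefore defines a non-drifting feature with the same loss. ∎

#### A.1.3 Loss as nonlinear principal variance

We first shrink all $r$ functions at once, and then remove the remainder exactly. The semidefinite duality in the first step is a variant of that in Sun et al. (2006).

**Lemma A.6.** *Let $F$ be a space of mean-zero functions of dimension at most $r$, and let $n\ge1$. There is a $\mu$-preserving kernel $K$ with $\operatorname{cost}(K)\le4n\sigma_r^2$ and $\|Kf\|\le2^{-n}\|f\|$ for all $f\in F$.*

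*Proof.* Assume $F\ne0$, since otherwise $K=I$ works. Let $\Pi$ be the orthogonal projection onto $F$. For weights $w_{xy}\ge0$ on unordered pairs of distinct points, define the Laplacian
$$Lg(x)=\frac1{\mu(x)}\sum_yw_{xy}(g(x)-g(y)).$$
It satisfies $\langle g,Lg\rangle=\sum_{\{x,y\}}w_{xy}(g(x)-g(y))^2$.

Minimize $\langle\iota,L\iota\rangle=\sum w_{xy}|x-y|^2$ subject to $L\succeq\Pi$ on the mean-zero functions. Large weights are strictly feasible. The minimum is attained because all $|x-y|$ are positive. By semidefinite duality, it equals
$$\sup\Big\{\sum_i\|\Pi u_i\|^2:\ \sum_i(u_i(x)-u_i(y))^2\le|x-y|^2\ \text{ for all }x,y\Big\},$$
where $u=(u_i)$ ranges over finite families of mean-zero functions.

Let $(f_j)$ be an orthonormal basis of $F$. The dual objective equals $\sum_j|\mathbb E_\mu[f_ju]|^2$. It does not change if the values of $u$ are projected onto the span of the at most $r$ vectors $\mathbb E_\mu[f_ju]$. By Bessel's inequality, it is at most the variance of the projected map, hence at most $\sigma_r^2$.

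Take an optimal $L$. Both $L$ and $\Pi$ vanish on constants, so $L\succeq\Pi$ on all functions. The operator
$$K_1=(I+L)^{-1}=\int_0^\infty e^{-s}e^{-sL}\,ds$$
is a positive Markov kernel. From $I-K_1\preceq L$ we get $\operatorname{cost}(K_1)\le2\sigma_r^2$. Moreover,
$$K_1\Pi K_1\preceq L(I+L)^{-2}\preceq\tfrac14I,$$
so $\|K_1\Pi\|\le\frac12$.

Repeat the construction for the space $K_1F$ to obtain $K_2$, and so on. Lemma A.4 bounds the cost of $K=K_n\cdots K_1$. ∎

For the exact step, fix $\lambda:\Omega\to\mathbb R^r$. For $\xi$ in the convex hull of $\lambda(\Omega)$, define
$$G(x,\xi)=\min\Big\{\sum_y\rho(y)|x-y|^2:\ \rho\text{ a probability on }\Omega,\ \mathbb E_\rho\lambda=\xi\Big\}.$$
This function is convex in $\xi$. We write $\mu_B$ for $\mu$ conditioned on $B\subset\Omega$. Spreads without an argument refer to $\mu$.

**Lemma A.7.** *If $\mu(B)\ge a>0$, then $\sigma_k^2(\mu_B)\le\sigma_k^2/a$ for all $k$, and*
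$$\sqrt{\mathbb E_\mu G(\cdot,\xi)}\le\sqrt{\mathbb E_{\mu_B}G(\cdot,\xi)}+2\sigma_1/\sqrt a .$$

*Proof.* For every $u$ we have $\mathbb E_{\mu_B}|u-\mathbb E_\mu u|^2\le\operatorname{Var}_\mu(u)/a$. This gives the first claim.

The function $v=\sqrt{G(\cdot,\xi)}$ is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz. The same inequality gives $|\mathbb E_{\mu_B}v-\mathbb E_\mu v|\le\sigma_1/\sqrt a$. Combine this with $\|v\|\le\mathbb E_\mu v+\sigma_1$ and Jensen's inequality. ∎

**Lemma A.8.** *There is a point $\xi$ with $\mathbb E_\mu G(\cdot,\xi)\le C\log(r+1)\,\sigma_r^2$.*

*Proof.* Put $m=r+1$ and $a=1/(4m)$.

*Step 1: points of moderate cost.* Let $\Xi$ be the finite set of all means $\xi_B=\mathbb E_{\mu_B}\lambda$ with $\mu(B)\ge a$. Lemma A.5, applied to $\mu_B$, gives $\mathbb E_{\mu_B}G(\cdot,\xi_B)\le4r\sigma_1^2/a$. By Lemma A.7,
$$\mathbb E_\mu G(\cdot,v)\le(2\sqrt r+2)^2\sigma_1^2/a\le64m^2\sigma_1^2\qquad\text{for all }v\in\Xi. \tag{1}$$

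*Step 2: bounded coordinates.* Let $k\le r$ be the dimension of the affine hull of $\Xi$. Choose $v_0,\dots,v_k\in\Xi$ spanning a simplex of maximal $k$-dimensional volume. Let $b_0,\dots,b_k$ be its barycentric coordinates, with $b_0=1$ if $k=0$. Replacing $v_j$ by $v$ multiplies the volume by $|b_j(v)|$, so $|b_j|\le1$ on $\Xi$.

The polytope
$$R=\{v\in\operatorname{aff}\Xi:\ |b_j(v)|\le1\text{ for all }j\}$$
is an intersection of at most $2(k+1)+2(r-k)=2m$ closed half-spaces, each containing $\Xi$. The set of $x$ for which $\lambda(x)$ lies outside a given one of them has mass less than $a$. Otherwise the mean of $\lambda$ over this set would be a point of $\Xi$ outside that half-space. Hence $H=\lambda^{-1}(R)$ has $\mu(H)\ge\frac12$.

On $H$, the functions $\beta_j=b_j\circ\lambda$ satisfy
$$|\beta_j|\le1,\qquad\sum_j\beta_j=1,\qquad\lambda=\sum_j\beta_jv_j .$$

*Step 3: approximate balance.* Put $\bar\beta_j=\mathbb E_{\mu_H}\beta_j$ and $n=\lceil4\log_2m\rceil$. The functions $\beta_j-\bar\beta_j$ sum to zero, so they span a space of dimension at most $r$. Lemma A.6, applied to $\mu_H$, gives a kernel $K$ on $H$ whose cost with respect to $\mu_H$ is at most $8n\sigma_r^2$, and with
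$$\mathbb E_{\mu_H}(K\beta_j-\bar\beta_j)^2\le m^{-8}\qquad\text{for all }j .$$
Let $H'$ be the set of $x\in H$ with $|K\beta_j(x)-\bar\beta_j|\le m^{-3}$ for all $j$. Chebyshev's inequality and a union bound give $\mu_H(H')\ge1-1/m\ge\frac12$. In particular, $\mu(H')\ge\frac14$.

*Step 4: exact balance.* Put $\delta=(k+1)m^{-3}<1$ and
$$\xi=(1-\delta)\,\mathbb E_{\mu_H}\lambda+m^{-3}\sum_jv_j .$$
For $x\in H'$, the numbers
$$\alpha_j=m^{-3}+(1-\delta)(\bar\beta_j-K\beta_j(x))$$
lie in $[0,2m^{-3}]$ and sum to $\delta$. They satisfy $\xi=(1-\delta)K\lambda(x)+\sum_j\alpha_jv_j$. Convexity of $G$ gives
$$G(x,\xi)\le\sum_yK(x,y)|x-y|^2+2m^{-3}\sum_jG(x,v_j).$$
Average over $H'$, using $\mu_{H'}\le2\mu_H$ for the first term, and $\mu_{H'}\le4\mu$ and (1) for the second. This yields
$$\mathbb E_{\mu_{H'}}G(\cdot,\xi)\le16n\sigma_r^2+512\sigma_1^2 .$$
Lemma A.7 with $B=H'$ now gives $\mathbb E_\mu G(\cdot,\xi)\le(32n+1056)\,\sigma_r^2$. ∎

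**Proof of Theorem 2.** The lower bound is Lemma A.2. For the upper bound, let $f=(f_1,\dots,f_r)$ span $F$. Minimize $\sum_{x,y}\pi(x,y)|x-y|^2$ over $\pi\ge0$ on $\Omega\times\Omega$, subject to
$$\sum_y\pi(x,y)=\mu(x)\quad\text{for all }x,\qquad\sum_x\pi(x,y)f(x)=0\quad\text{for all }y.$$
The product $\mu\times\mu$ is feasible. Every feasible $\pi$ is the law of a pair $(X,Z)$ with $Z$ non-drifting, and its objective value bounds $\ell(Z)$. By linear programming duality, the minimum equals
$$\sup_{\lambda:\Omega\to\mathbb R^r}\ \sum_x\mu(x)\min_y\big(|x-y|^2+\lambda(y)\cdot f(x)\big).$$

Given $\lambda$, take $\xi$ from Lemma A.8. The minimum over $y$ is at most the average under the measure attaining $G(x,\xi)$. This average equals $G(x,\xi)+\xi\cdot f(x)$. Since $\mathbb E_\mu f=0$, the sum is at most $\mathbb E_\mu G(\cdot,\xi)\le C\log(r+1)\sigma_r^2$. ∎

**Proof of Theorem 3.** We use two known results.

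- For every $m\ge2$ there is a connected graph on $m$ vertices, of degree at most $C$, on which every Euclidean-valued function $q$ satisfies $\operatorname{Var}q\le C\max_{a\sim b}|q(a)-q(b)|^2$ under the uniform distribution. Bounded-degree expanders have this property (Hoory et al., 2006).
- For every finite metric space $(M,\varrho)$ and every $\epsilon>0$, the space $(M,\sqrt\varrho)$ embeds with distortion at most $1+\epsilon$ into the distributions on $\mathbb R^3$ with the metric $W_2$ (Andoni et al., 2018, Theorem 1).

Take such a graph with $m=r+1$ vertices, and let $\varrho$ be its path metric. The degree bound implies that $\varrho$ has average at least $c\log m$ over all pairs. After a dilation, there are distributions $\nu_a$ on $\mathbb R^3$ with
$$\varrho(a,b)<W_2^2(\nu_a,\nu_b)<4\varrho(a,b)\qquad\text{for }a\ne b.$$

Lipschitz images of $\mathcal N(0,1)$ are dense with respect to $W_2$: approximate by a finitely supported law, and use a curve that rests at each atom and moves quickly between them. So we may assume that every $\nu_a$ is such an image, with a common Lipschitz constant $L$.

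Let $p_a$ be the law of $N^{-1/2}(Y_1,\dots,Y_N)\in\mathbb R^{3N}$, where the $Y_i\sim\nu_a$ are independent and $N\ge rL^2$. Squared Wasserstein distances add over products, so $W_2(p_a,p_b)=W_2(\nu_a,\nu_b)$. The Gaussian Poincaré inequality gives $\sigma_r^2(p_a)\le rL^2/N\le1$. Let $T$ be a uniform vertex and $\mu=P_X$. This process has rank at most $r$.

Let $u:\mathbb R^{3N}\to\mathbb R^r$ be 1-Lipschitz, and put $q(a)=\mathbb E_{p_a}u$. Along an edge, $|q(a)-q(b)|\le W_2(p_a,p_b)\le2$. Therefore $\operatorname{Var}_\mu u\le1+\operatorname{Var}q\le C$, and $0<\sigma_r^2(\mu)\le C$.

If $Z$ is non-drifting, then $\mathbb E[X\mid Z]$ has the same law $\nu$ at all times. Hence
$$\ell(Z)\ge\frac1m\sum_aW_2^2(p_a,\nu)\ge\frac1{4m^2}\sum_{a,b}W_2^2(p_a,p_b)\ge c\log m.\qquad∎$$

#### A.1.4 Loss as the price of a missing timestamp

**Proof of Corollary 2.** Given $T=t$, the pair $(X,X_I)$ couples $p_t$ with a law that does not depend on $t$. This gives the lower bound.

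By Lemma A.1 and Theorem 1, for almost every $s$,
$$\Delta(p_t)\le2W_2^2(P_X,p_s)+8r\sigma_1^2(p_s).$$
For any $\nu$, convexity gives $W_2^2(P_X,\nu)\le\int W_2^2(p_t,\nu)\,dP_T(t)$. The triangle inequality then gives $\int W_2^2(P_X,p_s)\,dP_T(s)\le4\mathcal W$. Integrating the displayed bound over $s$ finishes the proof. ∎

#### A.1.5 Loss in continuous time

**Proof of Theorem 4.** *Part 1.* Let $v(t)\in[0,V]$ be the length up to time $t$. It is nondecreasing, and $\|p_s-p_t\|_{\rm TV}\le|v(s)-v(t)|$. The variable $J=\lfloor v(T)/\varepsilon\rfloor$ takes at most $\lfloor V/\varepsilon\rfloor+1$ values. So $(X,J)$ defines a drift process of rank at most $\lfloor V/\varepsilon\rfloor$.

On each non-null window $A=\{t:\lfloor v(t)/\varepsilon\rfloor=j\}$ we have $\|p_t-p_A\|_{\rm TV}\le\varepsilon$. Markov kernels do not increase total variation. Hence every feature independent of $J$ is $\varepsilon$-non-drifting. Now apply Theorem 1, noting that $D_0=0$.

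*Part 2.* Put $r=\min\{d,\lfloor V/(8\varepsilon)\rfloor\}$, $\mu=\mathcal N(0,I_d)$ and $s_j(x)=\operatorname{sign}x_j$. Let $T$ be uniform on $[0,r)$, and set
$$p_t=\big(1+4\varepsilon\sin(2\pi t)\,s_j\big)\mu\qquad\text{for }j-1\le t<j .$$
This process has $P_X=\mu$ and length $8\varepsilon r\le V$. At such a time $t$, the law of a feature $Z$ has total variation distance
$$2\varepsilon\,|\sin2\pi t|\;\mathbb E\big|\mathbb E[s_j(X)\mid Z]\big|$$
from its overall law. If $Z$ is $\varepsilon$-non-drifting, the last expectation is at most $\frac12$. Every guess of $s_j(X)$ from $Z$ is then wrong with probability at least $\frac14$.

Guess the sign of $\mathbb E[X_j\mid Z]$, breaking ties arbitrarily. When this guess is wrong, $|X_j-\mathbb E[X_j\mid Z]|\ge|X_j|$. Since $\mathbb P[|X_j|\le\frac18]\le\frac18$, each of the first $r$ coordinates contributes at least $8^{-3}$ to the loss.

*Part 3.* Enumerate the rational boxes in $\mathbb R^d$ as $B_1,B_2,\dots$. Let $T$ be uniform on $[0,1]$, and set
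$$p_t=\Big(1+\sum_{j\ge1}2^{-j}\cos(2\pi jt)\big(\mathbf 1_{B_j}-\mu(B_j)\big)\Big)\mu .$$
This process has $P_X=\mu$, and its length is finite because $\sum j2^{-j}<\infty$. If $Z$ is non-drifting, then for all $j$,
$$0=\mathbb E[\cos(2\pi jT)\mid Z]=2^{-j-1}\big(\mathbb P[X\in B_j\mid Z]-\mu(B_j)\big).$$
So $Z$ is independent of $X$. ∎

#### A.1.6 Gaussian-DriFDA

**Proof of Theorem 5.** The running time is immediate. Let $\mathcal F_k$ be generated by all the draws $x_i$ and $y$ of the first $k$ rounds. Given $\mathcal F_{k-1}$, the next draws $x_i$ are independent of $X$. By Bayes' formula and induction, the law of $X$ given $\mathcal F_k$ is $\mathcal N(\Lambda^{-1}\theta,\Lambda^{-1})$, with the current values of $\Lambda$ and $\theta$. In particular, $Z=\mathbb E[X\mid\mathcal F_N]$ and $\ell(Z)=\mathbb E\operatorname{tr}\Lambda^{-1}$.

*Loss.* Put $\tau=Nh\in[d/\varepsilon,2d/\varepsilon]$. Since $\hat\Gamma\mathbf 1=0$, every $\Pi$ has rank at least $d-r$. The final matrix $\Lambda-I$ thus has eigenvalues in $[0,\tau]$ and trace at least $\tau(d-r)$. For $s\in[0,\tau]$ we have $(1+s)^{-1}\le1-s/(1+\tau)$. Therefore
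$$\operatorname{tr}\Lambda^{-1}\le d-\frac{\tau(d-r)}{1+\tau}\le r+\frac d\tau\le r+\varepsilon .$$

*Dependence.* Consider the martingale $M_k=\mathbb E[\hat\eta(X)\mid\mathcal F_k]$. Condition on $\mathcal F_{k-1}$ and on the draws $x_i$ of round $k$. Then $X=\bar x+\Lambda^{-1/2}W$ with $W$ standard Gaussian. Let $\Gamma$ be the conditional expectation of $(X-\bar x)\hat\eta(X)^\top$.

Up to a known shift, $y$ equals $AW$ plus standard Gaussian noise, where $A=\sqrt h\,\Pi\Lambda^{-1/2}$. Choose coordinates in which $A^\top A$ is diagonal, with entries $a_i^2\le h$. Observing $y$ then amounts to observing independent noisy copies of the $W_i$, with squared correlations $\rho_i^2=a_i^2/(1+a_i^2)$.

Expand $\hat\eta(X)$ in orthonormal Hermite polynomials of $W$, with vector coefficients $e_\alpha$. Then $\sum_\alpha|e_\alpha|^2\le1$. By Mehler's formula, the conditional variance of $M_k$ is
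$$\sum_{\alpha\ne0}|e_\alpha|^2\prod_i\rho_i^{2\alpha_i}\le h\|\Pi\Gamma\|_{\rm F}^2+h^2 .$$
Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. The first term bounds the contribution of degree one, and the second bounds all higher degrees.

We have $\Pi\Gamma=\Pi(\Gamma-\hat\Gamma)$. Given $\mathcal F_{k-1}$, the estimator $\hat\Gamma$ is unbiased and has mean squared error at most $\operatorname{tr}(\Lambda^{-1})/n\le d/n\le h$. Summing over the rounds gives
$$\operatorname{Var}M_N\le2Nh^2=2\tau h\le4\varepsilon^2/m .$$
Finally,
$$\|P_{Z,T}-P_Z\times P_T\|_{\rm TV}=\tfrac12\,\mathbb E\big|\mathbb E[\eta(X)\mid Z]-\mathbb E\eta(X)\big|_1\le2\gamma+\tfrac12\sqrt{m\operatorname{Var}M_N}\le2\gamma+\varepsilon.\qquad∎$$
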